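\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[comma]{natbib}
\setenumerate{label=(\roman*)}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\rand}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Exp}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\Char}[1]{1\left(#1\right)}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Stochastic Revealed Preferences and Maximum Entropy:\\ A Short Proof and a Boundary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
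\citet{AK} characterize utility maximization under measurement error by a maximum-entropy moment condition. Their argument rests on the entropic latent variable theorem of \citet{S} and on parts of its proof. We give a short self-contained proof, which uses the monotonicity of a tilted mean along a ray and the minimization of a smooth function over a ball. The statement needs a correction. We work under support and integrability conditions on the reference distribution, and approximate rationalizability refers to errors that are asymptotically centered on the event that the revealed preference inequalities hold. Approximate rationalizability is then equivalent to the norm of the moment having infimum zero. The full characterization, with a finite and unique minimizer, holds if and only if zero is not a boundary point of the set of attainable mean errors. Two-period examples show that the boundary case can occur under the original hypotheses, and that the associated test can then reject a true null with probability tending to one.
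\end{abstract}

\section{Introduction}\label{sec:intro}
When prices or quantities are mismeasured, the revealed preference (RP) inequalities of \citet{Afriat} and \citet{Browning} restrict variables that the analyst does not see. Rationalizability becomes the existence of a latent distribution that obeys the inequalities and centers the measurement error. \citet{AK}, henceforth AK, reduce this infinite-dimensional problem to an equation with one unknown for each centering condition. Their main result, Theorem~4, makes three claims.\footnote{Numbers of AK's statements refer to the June 2020 version of arXiv:1810.05287.} It suffices to search over exponential tilts of a reference distribution restricted to the RP inequalities. The tilting parameter is finite and unique. And this parameter is the limit of the minimizers obtained when violations of the inequalities are penalized more and more heavily.

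AK's proof passes to the limit in the penalty, applies Theorem~2.1 of \citet{S}, and refers to the proofs of that theorem and of her Lemma~A.1 for finiteness and uniqueness. We replace the whole chain, including the imported results, by one elementary lemma and four short steps. Along any ray, the tilted mean increases to the best attainable value in that direction. Compactness of the sphere turns this into a single inequality, valid outside a large ball and for all large penalties. Existence follows by minimizing over that ball, and the same inequality keeps the penalized minimizers inside it. No entropy duality, separation theorem, or measurable selection is needed.

AK's theorem cannot be proved exactly as printed, because it is false in a boundary case (Example~\ref{ex:boundary}). We make explicit the support and integrability conditions on the restricted reference distribution that their argument needs, and we fix the meaning of approximate rationalizability when errors are unbounded. In this setting we prove all three claims off the boundary. On the boundary we show that the first claim survives, with an infimum in place of the minimum, and that the second always fails. The exception therefore cannot be made smaller. The latent support may be noncompact, and the moment function may be unbounded.

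\subsection*{Outline}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:econ} states the characterization and its consequences for testing. Section~\ref{sec:examples} gives the counterexamples. Earlier work is discussed in Section~\ref{sec:lit}, and Section~\ref{sec:concl} concludes. The complete proof of the characterization is in Appendices~\ref{app:lemma} and~\ref{app:thm}.

\section{Rationalizability with Measurement Error}\label{sec:model}
We keep AK's notation where possible, with random objects in boldface. The analyst observes effective prices and consumption, $\rand x=(\boldsymbol\rho_t,\rand c_t)_{t\in\mathcal T}$, for a finite set $\mathcal T$. The latent vector $e=(\lambda,\delta,v,w)$ collects marginal utilities of income, discount factors, utility numbers, and measurement errors. Given $x$, it ranges over a known set $E(x)$, which encodes the consumer model. True prices and consumption are $\rho^*_t=\rho_t-w^p_t$ and $c^*_t=c_t-w^c_t$. The RP inequalities are recorded by the vector $g_I\in\{-1,0\}^k$ with components
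\[
g_{I,t,s}(x,e)=\Char{v_t-v_s\geq\frac{\lambda_t}{\delta_t}\rho_t^{*\prime}(c^*_t-c^*_s)}-1,\qquad t\neq s.
\]
Let $\tilde E(x)=\{e\in E(x):g_I(x,e)=0\}$. The centering condition is given by a known measurable function $g_M(x,e)\in\Real^q$, and $g=(g_I',g_M')'$.

\begin{defn}[Rationalizability]\label{def:rat}
The array $\rand x$ is \emph{exactly rationalizable} if there is a latent vector $\rand e\in\tilde E(\rand x)$ with $\Exp{g_M(\rand x,\rand e)}=0$.\footnote{The utility function is then Afriat's, $c\mapsto\min_t\{v_t+(\lambda_t/\delta_t)\rho_t^{*\prime}(c-c_t^*)\}$.} It is \emph{approximately rationalizable} if there are latent vectors $\rand e_j\in E(\rand x)$ such that the events $A_j=\{\rand e_j\in\tilde E(\rand x)\}$ satisfy
\[
\Prob{A_j}\to1\quad\text{and}\quad\Exp{g_M(\rand x,\rand e_j)\Char{A_j}}\to0.
\]
\end{defn}

\begin{rem}\label{rem:def}
AK describe approximate rationalizability in two ways. Their Definition~5 fixes a centered error $\rand w$ and varies the other latent variables so that $\Prob{A_j}\to1$. For a moment $g_M$ that is a function of $(x,w)$, this lies between our exact and approximate notions. Their Theorem~2 asks only that $\Exp{g(\rand x,\rand e_j)}\to0$. This is the same as our approximate notion when $g_M$ is bounded. For unbounded $g_M$ it is too weak for the characterization to hold (Example~\ref{ex:readings}).
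\end{rem}

\section{Econometric Framework}\label{sec:econ}
\subsection{The Maximum-Entropy Moment}
Fix a reference distribution $\eta(\cdot|x)$ on $E(x)$. As in AK, we require that, for almost every $x$, $\eta(\tilde E(x)|x)>0$ and $\int\exp(\gamma'g_M)\,d\eta(e|x)<\infty$ for all $\gamma\in\Real^q$. Let $\tilde\eta(\cdot|x)$ be $\eta(\cdot|x)$ conditioned on $\tilde E(x)$.

We write $a$ and $\gamma$ for AK's multipliers $\gamma_I$ and $\gamma_M$. The weight $\exp(a'g_I)$ is the product of the numbers $\exp(-a_j)$ over the violated inequalities. It therefore extends continuously to the compact set $a\in[0,\infty]^k$, and at $a=\infty:=(\infty,\dots,\infty)$ it is the indicator of $\tilde E(x)$.

\begin{defn}[Maximum-Entropy Moment]
For $a\in[0,\infty]^k$ and $\gamma\in\Real^q$, let $\eta_{a,\gamma}(\cdot|x)$ be the probability measure proportional to $\exp(a'g_I+\gamma'g_M)\,d\eta(\cdot|x)$. Set
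\[
h(x;a,\gamma)=\int g(x,e)\,d\eta_{a,\gamma}(e|x),\qquad H(a,\gamma)=\Exp{h(\rand x;a,\gamma)}.
\]
The last $q$ components are denoted by $h_M$ and $H_M$. Finally, $\tilde h_M(x;\gamma)=h_M(x;\infty,\gamma)$ and $\tilde H(\gamma)=H_M(\infty,\gamma)$.
\end{defn}

The first $k$ components of $H(\infty,\gamma)$ vanish, so $\norm{H(\infty,\gamma)}=\norm{\tilde H(\gamma)}$.

AK's Definition~7 requires a reference distribution to have the support of the latent vector and an integrable log-Laplace transform. Their proof of Theorem~4 also uses the restriction of $\eta$ to $\tilde E(x)$ as a reference distribution, although the theorem does not list the corresponding requirements. We state them as follows.

\begin{assumption}[Support]\label{as:support}
For almost every $x$, each value $g_M(x,e)$ with $e\in\tilde E(x)$ belongs to the support of the distribution of $g_M(x,\cdot)$ under $\tilde\eta(\cdot|x)$.
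\end{assumption}

\begin{assumption}[Integrability]\label{as:int}
For every $R>0$ there is an integrable function of $x$ that bounds $\int\norm{g_M}\,d\eta_{a,\gamma}(e|x)$ for all $a\in[0,\infty]^k$ and $\norm\gamma\leq R$.
\end{assumption}

Assumption~\ref{as:support} holds if $g_M$ is continuous in $e$ and $\tilde\eta(\cdot|x)$ has full support in $\tilde E(x)$. It cannot be dropped (Example~\ref{ex:readings}). Assumption~\ref{as:int} is immediate if $g_M$ is bounded. It also follows from the integrability in AK's Definition~7, applied to $\eta$ and to $\Char{g_I=0}\,d\eta$.

\begin{lem}\label{lem:int}
Assumption~\ref{as:int} holds if $\log\eta(\tilde E(\rand x)|\rand x)$ is integrable and $\log\int\exp(\gamma'g_M)\,d\eta(e|\rand x)$ is integrable for every $\gamma$.
\end{lem}

\subsection{The Semi-analytic Characterization}
For a unit vector $z\in\Real^q$, let
\[
\sigma(x,z)=\sup_{e\in\tilde E(x)}z'g_M(x,e),\qquad S(z)=\Exp{\sigma(\rand x,z)},\qquad\kappa=\min_{\norm z=1}S(z).
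\]
Thus $S(z)$ measures how far the RP inequalities allow the mean error to move in direction $z$. None of these objects depends on $\eta$. The next lemma drives the proof.

\begin{lem}\label{lem:key}
Under Assumptions~\ref{as:support} and~\ref{as:int}, $S$ and $\kappa$ are well defined, with values in $(-\infty,\infty]$. For every real $b<\kappa$ there is $R>0$ such that
\begin{equation}\label{eq:key}
\gamma'H_M(a,\gamma)>b\norm\gamma\quad\text{whenever }\norm\gamma\geq R\text{ and }a\in[R,\infty]^k.
\end{equation}
\end{lem}

The three statements in AK's Theorem~4 are the following.\footnote{AK list their nondegeneracy and bounded support conditions (their Assumptions~2 and~3) inside statement~(i). We regard these as maintained hypotheses, and our proof uses neither. Uniqueness in (iii) is stated in the discussion after their theorem and in its proof.}
\begin{enumerate}
\item The array $\rand x$ is approximately rationalizable.
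\item For every sequence $a_l\in\Real^k$ whose components all diverge to $+\infty$, $\min_{\gamma}\norm{H(a_l,\gamma)}$ is attained for large $l$ and tends to zero. Any choice of minimizers converges to a finite $\gamma_0$, the same for all sequences.
\item $\min_\gamma\norm{\tilde H(\gamma)}=0$, and the minimizer is finite and unique.
\end{enumerate}

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{as:support} and~\ref{as:int} hold.
\begin{enumerate}[label=(\alph*)]
\item Statement (i), the inequality $\kappa\geq0$, and the equality $\inf_\gamma\norm{\tilde H(\gamma)}=0$ are equivalent.
\item If $\kappa\neq0$, then (i), (ii), and (iii) are equivalent. When they hold, the minimizer in (iii) is $\gamma_0$, and $\rand x$ is exactly rationalizable.
\item If $\kappa=0$, then (i) holds and (iii) fails.
\end{enumerate}
\end{thm}

Since part (b) delivers exact rationalizability, it also holds for any notion between the exact and the approximate one, such as the first notion in Remark~\ref{rem:def}.

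\begin{rem}
Apply part (a) to $g_M-\theta$. The approximately attainable mean errors $\theta$ form the closed convex set $K=\{\theta:z'\theta\leq S(z)\text{ for all unit }z\}$, and $\kappa=0$ says that zero lies on the boundary of $K$. Among all centering conditions $\Exp{g_M}=\theta$, the exceptional ones thus form a Lebesgue null set.
\end{rem}

\begin{rem}
Only the claims about minimizers are lost on the boundary. Since $H$ is continuous (Appendix~\ref{app:lemma}), part (a) shows that (i) always implies $\inf_\gamma\norm{H(a_l,\gamma)}\to0$. For bounded $g_M$ the converse holds too: if $H(a_l,\gamma_l)\to0$, then draws from $\eta_{a_l,\gamma_l}$ satisfy Definition~\ref{def:rat}.
\end{rem}

The proof does not use the form of the RP inequalities, and it allows $k=0$. The entropic theorem on which AK rely (their Theorem~3) is therefore a special case, once its support condition is read as in Assumption~\ref{as:support}.

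\begin{cor}[\citealp{S}]\label{cor:elvis}
Suppose that $\log\int\exp(\xi'g)\,d\eta(e|\rand x)$ is integrable for every $\xi\in\Real^{k+q}$ and that, for almost every $x$, all values of $g(x,\cdot)$ on $E(x)$ belong to the support of its distribution under $\eta(\cdot|x)$. Then there are latent vectors $\rand e_j\in E(\rand x)$ with $\Exp{g(\rand x,\rand e_j)}\to0$ if and only if
\[
\inf_{\xi\in\Real^{k+q}}\left\lVert\Exp{\frac{\int g\exp(\xi'g)\,d\eta(e|\rand x)}{\int\exp(\xi'g)\,d\eta(e|\rand x)}}\right\rVert=0.
\]
\end{cor}

\subsection{Testing}
Given i.i.d.\ observations $\rand x_1,\dots,\rand x_n$, let $\hat h(\gamma)$ and $\hat\Omega(\gamma)$ be the mean and variance of $\tilde h_M(\cdot;\gamma)$ under the empirical distribution. AK's statistic is
\[
\mathrm{TS}_n=n\inf_\gamma\hat h(\gamma)'\hat\Omega(\gamma)^-\hat h(\gamma),
\]
where the superscript denotes the Moore--Penrose inverse.

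\begin{cor}\label{cor:test}
Suppose Assumptions~\ref{as:support} and~\ref{as:int} hold, and let $\alpha\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item If $\kappa>0$ and $\tilde h_M(\rand x;\gamma_0)$ is square integrable, then $\limsup_n\Prob{\mathrm{TS}_n>\chi^2_{q,1-\alpha}}\leq\alpha$.
\item If $\kappa<0$ and there is $C<\infty$ such that, with probability tending to one, the eigenvalues of $\hat\Omega(\gamma)$ lie in $(0,C]$ for all $\gamma$, then $\Prob{\mathrm{TS}_n>\chi^2_{q,1-\alpha}}\to1$.
\end{enumerate}
\end{cor}

This is a counterpart of AK's Theorem~5, with different hypotheses. Their eigenvalue condition concerns the population variance, and ours concerns the sample variance. Their size claim also covers $\kappa=0$, where it can fail (Example~\ref{ex:test}).

\section{The Role of the Hypotheses: Illustrative Examples}\label{sec:examples}
All examples use exponential discounting with one good and two periods: $\lambda=(1,1)$, $\delta=(1,d)$ with $d\in(0,1]$, and $v\in\Real^2_+$. Prices are measured exactly and $\rho_0=1$. The centering condition is that the consumption errors have mean zero, so $g_M=(w_0,w_1)'$. Put $y=w_1-w_0$ and $\beta=c_1-c_0$. Unless stated otherwise, $c_0=1$ and $E(x)$ imposes $|w_0|\leq1/4$ and $|y|\leq1/4$. The distribution $\eta$ has a positive Lebesgue density in $(d,v,w_0,y)$. The RP inequalities read
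\begin{equation}\label{eq:ex}
y-\beta\leq v_0-v_1\leq\rho_1(y-\beta)/d.
\end{equation}

\begin{example}[No Finite Minimizer]\label{ex:boundary}
Let $\rho_1=2$ and $\beta=0$. The data are exactly rationalized by $y=0$, $v_0=v_1=1$, and a uniformly distributed $w_0$. The inequalities (\ref{eq:ex}) can be solved if and only if $y\geq0$, and under $\tilde\eta$ the pair $(w_0,y)$ has a positive density on $[-1/4,1/4]\times(0,1/4]$. Since $x$ and $g$ are bounded, Assumptions~\ref{as:support} and~\ref{as:int} hold, as do AK's boundedness and integrability conditions.

AK's nondegeneracy conditions ask for two subsets of $\tilde E(x)$ of positive measure on which $g_M$ is, in every component, bounded away from zero with opposite signs. The subsets $\{w_0\geq1/8\}$ and $\{w_0\leq-1/8,\ y\leq1/16\}$ qualify. Yet $\tilde H_2(\gamma)-\tilde H_1(\gamma)$ is a tilted mean of $y$, so it is positive for every $\gamma$. Hence (i) holds and (iii) fails. Statement (ii) fails too, because by continuity its $\gamma_0$ would be a zero of $\tilde H$. The nondegeneracy conditions make $S$ positive in the coordinate directions, but here $S$ vanishes in the direction $(1,-1)$.
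\end{example}

\begin{example}[Rejection of a True Null]\label{ex:test}
In Example~\ref{ex:boundary}, let $\rand c_0=\rand c_1$ be uniform on $\{1,2,3\}$. The data remain exactly rationalizable. Choose $\eta$ so that, for the three types, the density of $(w_0,y)$ under $\tilde\eta$ is proportional to $1$, $\exp(w_0)$, and $\exp(y)$. After the invertible linear change of coordinates from $g_M$ to $(w_0,y)$, and the matching change in $\gamma$, the three values of $\tilde h_M$ are
\[
(m_1(\gamma_1),m_2(\gamma_2)),\qquad(m_1(\gamma_1+1),m_2(\gamma_2)),\qquad(m_1(\gamma_1),m_2(\gamma_2+1)).
\]
Here $m_1$ and $m_2$ are the tilted means of the uniform distributions on $[-1/4,1/4]$ and $[0,1/4]$. Both are strictly increasing, so the three points are never collinear. Once all types are observed, $\hat\Omega(\gamma)$ is therefore nonsingular for every $\gamma$, and the change of coordinates does not affect $\mathrm{TS}_n$. Let $f_i$ be the sample frequencies of the types and $y_i>0$ the second coordinates of the three points. By the Cauchy--Schwarz inequality,
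\[
\hat h(\gamma)'\hat\Omega(\gamma)^{-1}\hat h(\gamma)\geq\frac{(\sum_if_iy_i)^2}{\sum_if_iy_i^2}\geq\min_if_i.
\]
Thus $\mathrm{TS}_n\geq n\min_if_i\to\infty$ almost surely.
\end{example}

\begin{example}[Support and Unbounded Errors]\label{ex:readings}
Let $\beta=1/8$. First take $\rho_1=1$. The data are exactly rationalized by $w=0$ and $d=1$. Under $\tilde\eta$, however, $d<1$ almost surely, so (\ref{eq:ex}) forces $y\geq1/8$ and $\inf_\gamma\norm{\tilde H(\gamma)}>0$. Full support of $\eta$ is thus no substitute for Assumption~\ref{as:support}.

Next take $\rho_1=2$, allow $y\in(-\infty,1/4]$, and give $y$ a Gaussian tail under $\eta$. Again (\ref{eq:ex}) forces $y\geq1/8$, and $\inf_\gamma\norm{\tilde H(\gamma)}>0$. Now let $w_0=0$ and $v_0=v_1$, and let $y$ equal $1/8$ with probability $1-\epsilon$ and $-(1-\epsilon)/(8\epsilon)$ otherwise. Then $\Exp{g}\to0$ as $\epsilon\to0$. A vanishing share of consumers who violate the model offsets the errors of everyone else. The indicator in Definition~\ref{def:rat} excludes this.
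\end{example}

\section{Relation to the Literature}\label{sec:lit}
The model, statements (i)--(iii), and the idea of sending the inequality multipliers to infinity are due to AK. The maximum-entropy moment, the equivalence in Corollary~\ref{cor:elvis}, and the chi-squared bound are due to \citet{S}. She also links limits of tilted means along rays to support-function inequalities. We take that link as the starting point of the proof.

The criterion $S\geq0$ is the support-function characterization of latent variable models. See \citet{EGH} and \citet{BMM} for the integrably bounded case, and \citet{Li} for the unbounded case, where it describes what he calls the moment closure. Those characterizations concern the existence of latent distributions, while statements (ii) and (iii) concern the multiplier. In our argument the tilts themselves supply the latent distributions, so random set theory is not required. \citet{Li} also stresses that rewriting a support restriction as a moment can lose information. The second half of Example~\ref{ex:readings} is an instance of his point.

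The tools are classical. For a single exponential family, the interior of the convex support governs the existence of a finite parameter \citep{BN,Brown}. \citet{Dymetman} gives a recent short account for countable spaces, which also minimizes the log-partition function over a ball. In the language of \citet{Rockafellar}, $S$ is the recession function of the expected log-partition function, and its relation to the range of the gradient is familiar in convex analysis. The covering argument in Lemma~\ref{lem:key} is Dini's. Our contribution is to obtain both existence and convergence from the single inequality (\ref{eq:key}), and to locate the case in which AK's statement fails.

\section{Conclusion}\label{sec:concl}
Under Assumptions~\ref{as:support} and~\ref{as:int}, the maximum-entropy characterization of approximate rationalizability follows from monotonicity and compactness. A finite and unique multiplier exists exactly when zero is interior to the set of attainable mean errors. On the boundary, the characterization holds with an infimum, and chi-squared critical values need not be valid. Our counterexamples are knife-edge cases, and we draw no conclusion from them about AK's empirical findings.

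\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:lemma}
All exponential moments of $g_M$ under $\eta(\cdot|x)$ are finite, and the normalizing constant of $\eta_{a,\gamma}$ is positive. By dominated convergence, first in $e$ and then in $x$ (Assumption~\ref{as:int}), $H$ is continuous on $[0,\infty]^k\times\Real^q$. Differentiation under the integral gives
\begin{equation}\label{eq:var}
\frac{\partial}{\partial r}\,z'h_M(x;a,\gamma+rz)=\operatorname{Var}_{\eta_{a,\gamma+rz}(\cdot|x)}(z'g_M)\geq0.
\end{equation}

Let $f(x,\gamma)=\log\int\exp(\gamma'g_M)\,d\tilde\eta(e|x)$, so that $f(x,0)=0$ and $\nabla_\gamma f=\tilde h_M$. For a unit vector $z$, $r>0$, and $\tau<\sigma(x,z)$, the monotonicity (\ref{eq:var}) and Markov's inequality give
\[
\sigma(x,z)\geq z'\tilde h_M(x;rz)\geq\frac{f(x,rz)}{r}\geq\tau+\frac{\log\tilde\eta(z'g_M>\tau\,|\,x)}{r}.
\]
The last probability is positive by Assumption~\ref{as:support}. Hence $z'\tilde h_M(x;rz)\uparrow\sigma(x,z)$ as $r\to\infty$, starting from the integrable function $z'\tilde h_M(x;0)$. By monotone convergence, $S(z)$ is well defined and
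\[
z'\tilde H(rz)\uparrow S(z).
\]
In particular, $S$ is lower semicontinuous and attains its minimum $\kappa$ on the unit sphere.

Let $b<\kappa$. The open sets $\{z:z'\tilde H(rz)>b\}$ increase with $r$ and cover the sphere, so one of them, say for $r_0>0$, is the whole sphere. By continuity of $H$ and compactness, there is $R\geq r_0$ such that $z'H_M(a,r_0z)>b$ for all unit $z$ and all $a\in[R,\infty]^k$. By (\ref{eq:var}), this remains true when $r_0$ is replaced by any larger number, which gives (\ref{eq:key}). \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}
\emph{Step 1: $\inf\norm{\tilde H}=0$ implies (i), and (i) implies $\kappa\geq0$.} A draw from $\eta_{\infty,\gamma}(\cdot|\rand x)$ lies in $\tilde E(\rand x)$ and has $\Exp{g_M}=\tilde H(\gamma)$. This proves the first implication, and shows that a zero of $\tilde H$ gives exact rationalizability. For the second, take a unit $z$ with $S(z)<\infty$. Then $\sigma(\rand x,z)$ is integrable, and
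\[
0=\lim_j\Exp{z'g_M(\rand x,\rand e_j)\Char{A_j}}\leq\lim_j\Exp{\sigma(\rand x,z)\Char{A_j}}=S(z).
\]

\emph{Step 2: $\kappa\geq0$ implies $\inf\norm{\tilde H}=0$, and $\kappa>0$ implies that $\tilde H$ has a zero.} By Assumption~\ref{as:int}, $F(\gamma)=\Exp{f(\rand x,\gamma)}$ is finite and has gradient $\tilde H$. Take $b\leq0$ with $b<\kappa$, take $R$ from (\ref{eq:key}), and let $\gamma$ minimize $F$ over the closed ball of radius $R$. Either $\tilde H(\gamma)=0$, or $\norm\gamma=R$ and $\tilde H(\gamma)$ is a negative multiple of $\gamma$. In the second case,
\[
\norm{\tilde H(\gamma)}=-\gamma'\tilde H(\gamma)/R<-b.
\]
In both cases $\norm{\tilde H(\gamma)}\leq-b$. Let $b\uparrow0$ if $\kappa=0$, and take $b=0$ if $\kappa>0$.

\medskip
\emph{Step 3: a zero $\gamma_0$ of $\tilde H$ is unique if $\kappa>0$, and is not unique if $\kappa=0$.} All tilts of $\tilde\eta(\cdot|x)$ have the same null sets. Suppose $\gamma_0+rz$ is another zero, with $r>0$ and $\norm z=1$. Then for almost every $x$ the variance in (\ref{eq:var}), with $a=\infty$, vanishes between the two zeros. So $z'g_M$ is $\tilde\eta(\cdot|x)$-a.s.\ constant, and by Assumption~\ref{as:support} the constant is $\sigma(x,z)$. Hence $S(z)=z'\tilde H(\gamma_0)=0$, which is impossible if $\kappa>0$.

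If $\kappa=0$, take a unit $z$ with $S(z)=0$. When $\rand e$ is drawn from $\eta_{\infty,\gamma_0}$, the nonnegative variable $\sigma(\rand x,z)-z'g_M(\rand x,\rand e)$ has mean zero, so it vanishes almost surely. Tilting in direction $z$ then has no effect, and every $\gamma_0+rz$ is a zero.

\medskip
\emph{Step 4: $\kappa>0$ implies (ii).} Let $\gamma_0$ be the unique zero of $\tilde H$, and take $R$ from (\ref{eq:key}) for some $b\in(0,\kappa)$. For large $l$ we have $\norm{H(a_l,\gamma)}>b$ whenever $\norm\gamma\geq R$, while $H(a_l,\gamma_0)\to H(\infty,\gamma_0)=0$. So for large $l$ the minimum is attained and all minimizers lie in the ball of radius $R$, and the minimum tends to zero. By continuity of $H$, every limit point of minimizers is a zero of $\tilde H$, and so equals $\gamma_0$.

\medskip
Steps 1 and 2 prove (a), and (c) follows from (a) and Step 3. If $\kappa>0$, Steps 1--4 give (i), (ii), (iii), and exact rationalizability. If $\kappa<0$, then (i) and (iii) fail by (a), and (ii) fails because, by continuity, its $\gamma_0$ would be a zero of $\tilde H$. This proves (b). \qed

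\subsection{Proof of Lemma~\ref{lem:int}}
Suppress $x$, and let $Z(a,\gamma)=\int\exp(a'g_I+\gamma'g_M)\,d\eta$ and $p=\eta(\tilde E)$. Let $B$ be the maximum of the convex function $Z(0,\cdot)$ on the cube $[-R-1,R+1]^q$. It is attained at a vertex, so $\log B$ is integrable. For $\norm\gamma\leq R$, the Cauchy--Schwarz inequality gives
\[
p^2\leq Z(\infty,\gamma)Z(\infty,-\gamma)\leq Z(a,\gamma)B.
\]
With $\iota_j$ the $j$th coordinate vector, Jensen's inequality now yields the integrable bound
\[
\int|g_{M,j}|\,d\eta_{a,\gamma}\leq\log\frac{Z(a,\gamma+\iota_j)+Z(a,\gamma-\iota_j)}{Z(a,\gamma)}\leq\log\frac{2B^2}{p^2}.
\]
Summing over $j$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:elvis}}
Apply Theorem~\ref{thm:main}(a) with no inequalities and with $g$ in the role of $g_M$. Then $\tilde E=E$ and $\tilde\eta=\eta$. Assumption~\ref{as:support} holds by hypothesis, and Assumption~\ref{as:int} holds by Lemma~\ref{lem:int}. \qed

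\subsection{Proof of Corollary~\ref{cor:test}}
(a) The vectors $\tilde h_M(\rand x_i;\gamma_0)$ have mean zero and lie almost surely in the range of their variance $\Omega$. On that subspace $\Omega$ is invertible and $\hat\Omega(\gamma_0)\to\Omega$. By the central limit theorem, $n\hat h(\gamma_0)'\hat\Omega(\gamma_0)^-\hat h(\gamma_0)$ converges in distribution to a chi-squared variable with $\operatorname{rank}\Omega\leq q$ degrees of freedom. This quadratic form is an upper bound for $\mathrm{TS}_n$.

(b) Take a unit $z$ with $S(z)=\kappa$. Simultaneously for all $\gamma$,
\[
\norm{\hat h(\gamma)}\geq-z'\hat h(\gamma)\geq-\frac1n\sum_{i=1}^n\sigma(\rand x_i,z),
\]
and the right side converges to $-\kappa>0$ almost surely. Hence $\mathrm{TS}_n\geq n\kappa^2/(2C)$ with probability tending to one. \qed

\end{document}
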